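\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ap}{A_{\mathrm{p}}}
\newcommand{\etam}{\eta^{\mathrm{m}}}
\newcommand{\etad}{\eta^{\mathrm{d}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\begin{document}

\title[A Short Termination Proof for Adaptive Network Optimization]
{A Short Termination Proof for Adaptive Optimization of District
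  Heating Networks in the First-Order Error Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  D\"anschel, Mehrmann, Roland, and Schmidt optimize stationary
  district heating networks with an algorithm that adapts the model
  level and the grid of each pipe, and they show that it stops after
  finitely many steps. We give a short proof of their theorem. Like the
  original, it works in a first-order error model that neglects
  higher-order remainders and the effect of re-solving on the error
  measures. We follow the total exact model error, which grid changes
  leave untouched, instead of the total error estimator. One descent
  lemma then replaces the four lemmas of the original proof, and two of
  the hypotheses become unnecessary. We keep the condition on the model
  marking parameters and the hypothesis that the discretization
  estimators are negligible against the model estimators. For the
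  latter we give an explicit threshold, which is positive for all but
  at most two tolerances. For these exceptional tolerances the
  discretization estimators have to be discarded, as they are in the
  original proof. An example on the level of the estimators shows that
  this cannot be avoided.
\end{abstract}

\keywords{District heating networks, Adaptive methods, Model catalogs,
  Finite termination}
\subjclass[2010]{90C30, 90C35, 90C90}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:introduction}

District heating networks carry hot water from a depot to the consumers
and back. Operating them at low cost leads to nonlinear optimization
problems with a differential equation on every pipe, and these problems
are hard to solve if all pipes are modeled accurately. Adaptive methods
therefore start from crude models on coarse grids and add accuracy only
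where error estimators ask for it. To keep the problems small, they
also remove accuracy from time to time. It then has to be shown that
they do not run forever.

In this paper, we study this question for the method of D\"anschel,
Mehrmann, Roland, and Schmidt~\cite{DMRS}. The underlying network models
are developed in~\cite{Hauschild,KMS}. Refinement strategies for model
hierarchies in gas network simulation are treated in~\cite{DDSLM}, and
a recent survey that covers both applications is~\cite{Mehrmann}. The
closest earlier work besides~\cite{DMRS} is that of Mehrmann, Schmidt,
and Stolwijk~\cite{MSS}, who introduced the algorithmic scheme for gas
networks and proved its finite termination. The grids are marked by the
bulk criterion of D\"orfler~\cite{Doerfler}; see~\cite{CFPP} for the
corresponding convergence theory without coarsening.

The termination proofs in~\cite{MSS} and~\cite{DMRS}, which are the only
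ones we know, follow the same plan. Grid adaptation and model switching
are first analyzed in isolation. Next, each mechanism is shown to leave
the estimator of the other one unchanged. Finally, the total estimator
is split over the marked and unmarked pipes and the estimates are
recombined.

Our contribution is a proof that needs none of these stages. We measure
progress by the sum of the \emph{exact} model errors. This quantity
does not depend on the grids, so refinements and coarsenings do not
have to be tracked. The comparison of the gains from up-switching with
the losses from down-switching is taken from~\cite[Lemma~2]{MSS}, and we
reprove it. We work in the first-order error model of~\cite{DMRS},
stated as Assumption~\ref{ass:model}, and we keep the condition on the
model marking parameters and the hypothesis that the discretization
estimators are negligible. The assumption on the sensitivities and the
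condition on the grid marking parameters are not needed.

Negligibility is not quantified in~\cite{DMRS}, where the terms in
question are discarded. Our Theorem~\ref{thm:main} covers this reading
for every tolerance. For all but at most two tolerances, it also allows
these terms to stay, up to an explicit positive threshold.

The paper is organized as follows. Sections~\ref{sec:modeling}
and~\ref{sec:error} recall the models and the error measures.
Section~\ref{sec:adaptive} contains the algorithm and the proof.
Section~\ref{sec:discussion} examines the negligibility hypothesis, and
Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Modeling}
\label{sec:modeling}

Let $\Ap$ be the set of pipes and $n \coloneqq |\Ap|$. On the most
accurate level $\ell = 1$ of the catalog in~\cite{DMRS}, the internal
energy density~$e_a$ in a pipe~$a$ of length~$L_a$ satisfies
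\begin{equation*}
  v_a \frac{\mathrm{d} e_a}{\mathrm{d} x}
  = \frac{\lambda_a \rho}{2 D_a} |v_a| v_a^2
  - \frac{4 k_W}{D_a} \bigl(T(e_a) - T_W\bigr),
  \quad x \in [0, L_a].
\end{equation*}
Here, $v_a$ is the velocity, the temperature~$T$ is a quadratic
polynomial in~$e_a$, and the other symbols are physical constants.
Level~$2$ omits the first term on the right-hand side. On level~$3$,
the function~$e_a$ is constant.

We choose a level~$\ell_a \in \{1,2,3\}$ and a step size~$\Delta x_a$
for each pipe and apply the implicit mid-point rule. Minimizing the
operating costs subject to the resulting equations, the momentum
equations, the conditions at nodes, depot, and consumers, and variable
bounds is a finite-dimensional problem, which we call (NLP). It is
written out in~\cite[Section~2]{DMRS}. Its particular form plays no
role below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
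\section{Error Measures}
\label{sec:error}

\subsection{Notation}

An \emph{iterate}~$y$ is a solution of (NLP) computed by the algorithm,
together with its levels~$\ell_a$ and step sizes~$\Delta x_a$. For the
velocity and the inflow energy given by~$y$, let $e_a^\ell$ be the exact
solution of the level-$\ell$ equation and let $e_a^\ell(\Delta x)$ be
the discrete solution with step size~$\Delta x$. Both are regarded as
vectors of values on a fixed evaluation grid that is contained in all
grids used. The exact model error, the model estimator, and the
discretization estimator of level~$\ell$ are
\begin{align*}
  \nu_a(\ell) &\coloneqq \norm{e_a^1 - e_a^\ell},\\
  \etam_a(y;\ell) &\coloneqq
    \norm{e_a^1(\Delta x_a) - e_a^\ell(\Delta x_a)},\\
  \etad_a(y;\ell) &\coloneqq
    \norm{e_a^\ell(\Delta x_a) - e_a^\ell(2\Delta x_a)}.
\end{align*}
Note that $\nu_a(1) = \etam_a(y;1) = 0$. We abbreviate
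\begin{equation*}
  \etam_a(y) \coloneqq \etam_a(y;\ell_a), \quad
  \etad_a(y) \coloneqq \etad_a(y;\ell_a), \quad
  d_a(y) \coloneqq \max_\ell \etad_a(y;\ell).
\end{equation*}

\subsection{The First-Order Error Model}

\begin{assumption}
  \label{ass:model}
  For every pipe~$a$ and every level~$\ell$, the following holds.
  \begin{enumerate}
  \item[(i)] The discretization error equals its leading term, i.e.,
    $e_a^\ell - e_a^\ell(\Delta x) = c_a^\ell \, \Delta x^2$ with a
    vector~$c_a^\ell$ that is independent of~$\Delta x$.
  \item[(ii)] Re-solving \textup{(NLP)} does not change the numbers
    $\nu_a(\ell)$ and $\norm{c_a^\ell}$.
  \end{enumerate}
\end{assumption}

Both items are idealizations. They are not listed in the statement
of~\cite[Theorem~1]{DMRS}, but they form the setting of its proof.
Item~(i) is the expansion in~\cite[Section~3.2]{DMRS} without its
remainder, which is how the factors $1/4$ and~$4$ for a grid change are
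obtained there. Item~(ii) holds there because the same energy profiles
are used before and after a solve, e.g., in the proof
of~\cite[Lemma~4]{DMRS}. This is also why the terms of unmarked pipes
cancel in that paper.

Item~(i) gives
\begin{equation}
  \label{eq:scaling}
  \etad_a(y;\ell) = 3 \norm{c_a^\ell} \, \Delta x_a^2,
\end{equation}
and hence, by the triangle inequality,
\begin{equation}
  \label{eq:triangle}
  |\etam_a(y;\ell) - \nu_a(\ell)|
  \le \bigl(\norm{c_a^1} + \norm{c_a^\ell}\bigr) \Delta x_a^2
  \le d_a(y).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Adaptive Algorithm}
\label{sec:adaptive}

We fix a tolerance $\eps > 0$. The stopping test, the marking rules,
and the algorithm are those of~\cite[Section~4]{DMRS}.

\begin{definition}
  An iterate~$y$ is \emph{$\eps$-feasible} if
  $\sum_{a \in \Ap} \bigl(\etam_a(y) + \etad_a(y)\bigr) \le n \eps$.
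\end{definition}

\subsection{Switching and Marking Strategies}

Refining a pipe halves its step size, and coarsening doubles it.
Switching a pipe up or down replaces~$\ell_a$ by
\begin{align*}
  \ell_a^\uparrow &\coloneqq
  \begin{cases}
    \ell_a - 1, & \text{if } \ell_a > 1 \text{ and }
      \etam_a(y) - \etam_a(y;\ell_a - 1) > \eps,\\
    1, & \text{otherwise},
  \end{cases}\\
  \ell_a^\downarrow &\coloneqq \min\{\ell_a + 1, 3\},
\end{align*}
respectively. The estimated \emph{gain} and \emph{loss} of these
switches are
\begin{equation*}
  g_a \coloneqq \etam_a(y) - \etam_a(y;\ell_a^\uparrow),
  \qquad
  s_a \coloneqq \etam_a(y;\ell_a^\downarrow) - \etam_a(y).
\end{equation*}
Let $\Theta_\cU, \Theta_\cR, \Theta_\cD, \Theta_\cC \in (0,1)$ and
$\tau > 0$ be given. The sets $\cU$ and~$\cR$ of pipes to be switched up
and refined are smallest sets with
\begin{equation}
  \label{eq:mark-up}
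  \sum_{a \in \cU} g_a \ge \Theta_\cU \sum_{a \colon g_a > \eps} g_a,
  \qquad
  \sum_{a \in \cR} \etad_a(y) \ge \Theta_\cR \sum_{a \in \Ap} \etad_a(y).
\end{equation}
The sets $\cD$ and~$\cC$ of pipes to be switched down and coarsened are
largest sets with
\begin{equation}
  \label{eq:mark-down}
  \sum_{a \in \cD} s_a \le \Theta_\cD \sum_{a \colon s_a < \tau\eps} s_a,
  \qquad
  \sum_{a \in \cC} \etad_a(y) \le \Theta_\cC \sum_{a \in \Ap} \etad_a(y).
\end{equation}

\subsection{The Algorithm and Its Finite Termination}

The method is listed in Algorithm~\ref{alg:adaptive}. With
$y^{k,0} \coloneqq y^{k-1}$, the marking in outer iteration~$k$ takes
place at the iterates $y^{k,0}, \dotsc, y^{k,\mu^k}$.

\begin{algorithm}[ht]
  \caption{The adaptive method of~\cite{DMRS}}
  \label{alg:adaptive}
  \DontPrintSemicolon
  \KwIn{Network data, tolerance~$\eps$, initial levels and step sizes}
  Solve (NLP) to get $y^0$. Return it if it is $\eps$-feasible.\;
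  \For{$k = 1, 2, \dotsc$}{
    Choose $\Theta_\cU^k, \Theta_\cR^k, \Theta_\cD^k, \Theta_\cC^k$,
    $\tau^k$, and an integer $\mu^k \ge 1$.\;
    \For{$j = 1, \dotsc, \mu^k$}{
      Mark by~\eqref{eq:mark-up}. Switch up on~$\cU$ and refine
      on~$\cR$.\;
      Solve (NLP) to get $y^{k,j}$. Return it if it is
      $\eps$-feasible.\;
    }
    Mark by~\eqref{eq:mark-down}. Switch down on~$\cD$ and coarsen
    on~$\cC$.\;
    Solve (NLP) to get $y^k$. Return it if it is $\eps$-feasible.\;
  }
\end{algorithm}

Theorem~1 of~\cite{DMRS} states that this algorithm terminates with an
$\eps$-feasible solution under the following hypotheses. Every (NLP) is
solved to local optimality, $\etad_a \ll \etam_a$ holds for all pipes,
the change of the sensitivities (dual variables) under a model switch
is bounded, and there are constants $C_1, C_2 > 0$ such that, for
all~$k$,
\begin{align}
  \tfrac14 \Theta_\cR^k \mu^k &\ge \Theta_\cC^k + C_1,
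  \label{eq:cond-grid}\\
  \Theta_\cU^k \mu^k &\ge \tau^k \Theta_\cD^k \, n + C_2.
  \label{eq:cond-model}
\end{align}

Our proof uses the potential~$N$ and the two constants
\begin{equation*}
  N(y) \coloneqq \sum_{a \in \Ap} \nu_a(\ell_a),
  \qquad
  \gamma \coloneqq \max_{a \in \Ap} \min_\ell |\nu_a(\ell) - \eps|,
  \qquad
  \delta \coloneqq \frac{\min\{C_2 \eps, \gamma\}}{12 n}.
\end{equation*}
Since $\nu_a(1) = 0$, we have $\gamma \le \eps$ and thus
$0 \le \delta < \eps$. Moreover, $\gamma = 0$ requires
$\eps \in \{\nu_a(2), \nu_a(3)\}$ for all pipes simultaneously. For given
exact model errors, this happens for at most two tolerances.

\begin{lemma}[Descent]
  \label{lem:descent}
  Suppose that outer iteration~$k$ is carried out to its end and
  that~\eqref{eq:cond-model} holds. If each iterate
  $y \in \{y^{k,0}, \dotsc, y^{k,\mu^k}\}$ satisfies
  \begin{equation}
    \label{eq:resolved}
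    \etad_a(y) \le \delta
    \quad \text{and} \quad
    |\etam_a(y;\ell) - \nu_a(\ell)| \le \delta
    \quad \text{for all } a, \ell,
  \end{equation}
  then $N(y^k) \le N(y^{k-1}) - C_2 \eps / 2$.
\end{lemma}

\begin{proof}
  We omit the index~$k$ of the parameters. Let $y$ be one of the listed
  iterates. It is not $\eps$-feasible because the algorithm went on. We
  claim that $\etam_a(y) > \eps$ holds for some pipe. Otherwise, every
  pipe~$a$ satisfies
  \begin{equation*}
    0 \le \eps - \etam_a(y)
    \le \sum_{b \in \Ap} \bigl(\eps - \etam_b(y)\bigr)
    < \sum_{b \in \Ap} \etad_b(y) \le n \delta,
  \end{equation*}
  so that $|\nu_a(\ell_a) - \eps| < (n+1)\delta \le \gamma$ for
  all~$a$. This contradicts the definition of~$\gamma$.

  A pipe with $\etam_a(y) > \eps$ has $g_a > \eps$ in both cases of the
  definition of~$\ell_a^\uparrow$. By~\eqref{eq:mark-up}, each of the
  $\mu$ inner steps therefore gains at least~$\Theta_\cU \eps$.
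  By~\eqref{eq:mark-down}, the down-switching step loses at most
  $\Theta_\cD n \tau \eps$. By~\eqref{eq:cond-model}, the gains exceed
  the losses by at least~$C_2 \eps$.

  Finally, only a change of level affects~$N$. By~\eqref{eq:resolved},
  its effect differs from the estimated one, $-g_a$ or~$s_a$, by at
  most~$2\delta$. Within one outer iteration, a pipe moves up at most
  twice and down at most once, so there are at most~$3n$ such changes.
  Hence,
  \begin{equation*}
    N(y^{k-1}) - N(y^k) \ge C_2 \eps - 6 n \delta \ge C_2 \eps / 2.
    \qedhere
  \end{equation*}
\end{proof}

It remains to give the symbol~$\ll$ a precise meaning. Let
$\nu^+ \coloneqq \max_{a,\ell} \nu_a(\ell)$. We write
$\etad_a \ll \etam_a$ if every iterate satisfies
\begin{equation}
  \label{eq:ll}
  d_a(y) \le \kappa \max_\ell \etam_a(y;\ell)
  \quad \text{with} \quad
  \kappa \coloneqq \frac{\delta}{\nu^+ + \eps}.
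\end{equation}
As in the proof of~\cite[Lemma~4]{DMRS}, the discretization estimator is
thus taken to be small regardless of the level on which it is evaluated.
The maximum on the right-hand side only weakens the requirement and
keeps it meaningful for pipes on level~$1$. In~\cite{DMRS}, the
relation~$\ll$ is applied by discarding~$\etad_a$ next to~$\etam_a$.
This amounts to the ratio zero, which~\eqref{eq:ll} admits for
every~$\eps$. The threshold~$\kappa$ is positive if and only if
$\gamma > 0$.

\begin{theorem}[Finite termination]
  \label{thm:main}
  Let Assumption~\ref{ass:model} hold and let every \textup{(NLP)} be
  solved to local optimality. Suppose that $\etad_a \ll \etam_a$ holds
  for all pipes in the sense of~\eqref{eq:ll} and
  that~\eqref{eq:cond-model} holds for all~$k$. Then
  Algorithm~\ref{alg:adaptive} returns an $\eps$-feasible solution after
  finitely many refinements, coarsenings, and model switches. It
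  completes at most $2 N(y^0) / (C_2 \eps)$ outer iterations.
\end{theorem}

\begin{proof}
  By~\eqref{eq:ll} and~\eqref{eq:triangle}, every iterate satisfies
  $d_a \le \kappa (\nu^+ + d_a)$, i.e.,
  $(\nu^+ + \eps - \delta) \, d_a \le \delta \nu^+$. Since
  $\delta < \eps$, we get $d_a \le \delta$,
  and~\eqref{eq:triangle} yields~\eqref{eq:resolved}. By
  Lemma~\ref{lem:descent}, each completed outer iteration lowers
  $N \ge 0$ by at least $C_2 \eps / 2$, which gives the bound. Each outer
  iteration has finitely many steps, and the algorithm only stops at an
  $\eps$-feasible iterate.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{DMRS} and uses neither
the sensitivities nor Condition~\eqref{eq:cond-grid}.

\begin{remark}
  The proof of Lemma~\ref{lem:descent} does not use
  Assumption~\ref{ass:model}. It works for any fixed numbers
  $\nu_a(\ell) \ge 0$, with $N$, $\gamma$, and~$\delta$ defined from
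  them. Thus, under~\eqref{eq:cond-model}, the algorithm also terminates
  in the presence of higher-order remainders and changing flows,
  provided that~\eqref{eq:resolved} holds for some such numbers from
  some iteration on.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion of the Negligibility Hypothesis}
\label{sec:discussion}

The proof is complete at this point. One may, however, prefer to
read~$\ll$ as a bound by some fixed ratio that is larger than~$\kappa$.
We now settle this reading as well.

For $\gamma > 0$, the two hypotheses that we have not used make the
ratio irrelevant. The assumption on the sensitivities serves a single
purpose in~\cite{DMRS}, namely to regard the discretization estimator as
independent of the level. This is a further idealization, because the
discretization of level~$3$ is exact. We assume it in the next theorem
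only. The proof is the standard estimator reduction for bulk marking,
cf.~\cite[Lemma~4.7]{CFPP}, with one more factor for the coarsening.

\begin{theorem}
  \label{thm:grid}
  Let Assumption~\ref{ass:model} hold, let every \textup{(NLP)} be solved
  to local optimality, and let $\gamma > 0$. Suppose that
  $\etad_a(y;\ell)$ does not depend on~$\ell$ and
  that~\eqref{eq:cond-grid} and~\eqref{eq:cond-model} hold for all~$k$.
  Then Algorithm~\ref{alg:adaptive} returns an $\eps$-feasible solution
  after finitely many steps.
\end{theorem}

\begin{proof}
  Suppose that it does not, and let
  $H(y) \coloneqq \sum_a \etad_a(y) = \sum_a d_a(y)$.
  By~\eqref{eq:scaling}, the $a$th term is divided by~$4$ in a
  refinement, multiplied by~$4$ in a coarsening, and unchanged
  otherwise. By~\eqref{eq:mark-up} and~\eqref{eq:mark-down}, an inner
  step thus multiplies~$H$ by at most $1 - \frac34 \Theta_\cR^k$, and
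  the coarsening step multiplies it by at most $1 + 3\Theta_\cC^k$. From
  $1 + t \le \exp(t)$ and~\eqref{eq:cond-grid}, we obtain
  \begin{equation}
    \label{eq:contraction}
    H(y^k)
    \le \exp\bigl(3\Theta_\cC^k - \tfrac34 \Theta_\cR^k \mu^k\bigr)
      H(y^{k-1})
    \le \exp(-3C_1) \, H(y^{k-1}).
  \end{equation}
  Since $H$ does not grow in the inner loop and $\delta > 0$, all
  iterates from some point on satisfy $H \le \delta$ and hence,
  by~\eqref{eq:triangle}, also~\eqref{eq:resolved}.
  Lemma~\ref{lem:descent} now gives $N(y^k) \to -\infty$, which
  contradicts $N \ge 0$.
\end{proof}

For $\gamma = 0$, no positive ratio is sufficient in general.

\begin{example}
  \label{ex:tie}
  Take constant parameters with $\mu$ so large
  that~\eqref{eq:cond-grid} and~\eqref{eq:cond-model} hold. Let the
  evaluation grid consist of the two ends of each pipe, so that only the
  values at the outflow matter. For all pipes, let these values satisfy
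  \begin{equation*}
    e_a^1 - e_a^2 = \eps, \qquad
    e_a^1 - e_a^3 = (\tau + 2)\eps, \qquad
    c_a^1 = c_a^2 = c_a^3 = c > 0,
  \end{equation*}
  and start on level~$2$. On any grid, we have $g_a = \eps$ and
  $s_a = (\tau + 1)\eps$. The right-hand sides of the first inequalities
  in~\eqref{eq:mark-up} and~\eqref{eq:mark-down} vanish, so
  $\cU = \cD = \emptyset$ and the levels never change. Consequently,
  $\etam_a(y) + \etad_a(y) = \eps + 3 c \, \Delta x_a^2 > \eps$ holds
  for all pipes and all iterates, and the algorithm does not stop.
  By~\eqref{eq:contraction}, which does not need $\gamma > 0$, we always
  have $\etad_a / \etam_a \le H(y^0) / \eps$. This bound is arbitrarily
  small for small~$c$.
\end{example}

The example prescribes the error measures, and we do not claim that it
arises from a physical network. It does satisfy
Assumption~\ref{ass:model} and the identities asserted
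in~\cite[Lemmas~4 and~5]{DMRS}. Hence, no argument based on these facts
can replace $\kappa = 0$ by a positive ratio if $\gamma = 0$. The example
also shows where care is needed. The last estimate in the proof
of~\cite[Theorem~1]{DMRS} credits every inner loop with a model gain of
at least~$\Theta_\cU \mu \eps$. This presupposes that some pipe has
$g_a > \eps$, which a failed stopping test alone does not imply once
discretization errors are present. The first paragraph of the proof of
Lemma~\ref{lem:descent} supplies this step.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

In the first-order error model, the termination theorem of~\cite{DMRS}
follows from one observation. As long as the discretization errors are
negligible and the model marking parameters
satisfy~\eqref{eq:cond-model}, every completed outer iteration lowers the
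total exact model error by a fixed amount. The condition on the grid
marking parameters is only needed if the smallness of the discretization
errors is to be derived rather than assumed.

A natural next step is to remove Assumption~\ref{ass:model}(ii). By
Lemma~\ref{lem:descent}, this calls for a stability result for the local
solutions of (NLP) that is strong enough to
guarantee~\eqref{eq:resolved}.

\end{document}
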